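# Sharp Second-Moment Bounds for Design-Based Inference with Shock-Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the conservative HAC variance in design-based time-series GMM can be reduced with covariates that are predetermined but may respond to earlier shocks. The target is a scalar functional whose score responds to shocks within a known finite window. Given a short-memory, nonsingular joint spectrum of the score and covariates, the sharp bound on the design standard deviation is the value of a regression problem: minimize the average square root of the residual spectrum, subject to timing restrictions. Under a weak-dependence condition, its sample analogue is conservative without any long-run orthogonality assumption and is asymptotically no larger than the bound. At Gaussian data laws, no conservative variance estimator is asymptotically smaller and no valid equivariant confidence set is shorter. The gain from shock-dependent covariates vanishes as the window extends into the past. For an impact regression with an AR(1) mean path whose future innovations the covariates do not anticipate, they help if and only if the predictive $R^2$ for that path exceeds its autoregressive coefficient.

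**Keywords:** Design-based inference; Time-series GMM; Regression adjustment; Predetermined covariates; Sharp variance bounds.

**JEL codes:** C12, C22, C32.

## 1 Introduction

Consider a researcher who has estimated an impulse response for one historical episode and wants a standard error that reflects only the randomness of the shocks. Glinnan (2026) shows that HAC standard errors are conservative for this purpose, because they also count fixed movements in the date-specific mean of the moment. He proposes to shrink them by a long-run projection on covariates.

The natural covariates are lagged macroeconomic series. They precede the current shock, but they would have been different had earlier shocks been different. Call such covariates *moving*, as opposed to *fixed*. With moving covariates, Glinnan's Proposition 3 requires zero long-run covariance between the covariates and the unobserved design innovation. Without that condition, coverage falls to 0.238 in one of his simulations. The standard-error reductions of 16 to 32 percent in his application are therefore offered mainly as diagnostics. How much of a reduction can timing alone justify?

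This paper answers that question for a scalar functional with score $s_t$. The score is assumed to be determined by date $t+h$ and to be unpredictable from shocks dated before $t-q$, with $h$ and $q$ known. Form a residual
$$
r_t=(s_{t-h}+\cdots+s_{t+q})-\text{a linear combination of permitted regressors}.
$$
The permitted regressors are scores outside the sum, moving covariates dated $t$ or earlier, and fixed covariates at any date. If $f_r$ is the spectrum of $r_t$, the bound on the design variance is
$$
V^\star=\Big(\inf_r\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{f_r(\omega)}\,d\omega\Big)^2. \tag{1}
$$
The long-run projection, by contrast, minimizes a residual spectrum at frequency zero only.

The first contribution is to prove that (1) cannot be improved. For every short-memory, nonsingular joint spectrum, there are designs with that spectrum whose variance is arbitrarily close to $V^\star$. This limits every procedure based on second moments of these series. At Gaussian data laws it also limits all variance estimators and all equivariant confidence sets.

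The second contribution is an estimator that attains the bound under a weak-dependence condition. It solves a convex program. Its validity requires neither long-run orthogonality nor short memory of the mean path.

The third contribution is to measure what moving covariates are worth. As $q\to\infty$, the bound rises to Glinnan's adjusted variance computed from the fixed covariates alone. For finite $q$ there is a threshold. If autocovariances decay geometrically and the score has some autocorrelation beyond lag $h+q$, sufficiently weak moving covariates give exactly no gain.

Section 2 gives an example and Section 3 discusses earlier work. Section 4 states the bound, Section 5 gives the estimator, and Section 6 evaluates the gain from adjustment. Proofs are in the appendix.

## 2 Motivation

Let the shocks $W_t$ be independent random signs. The impact local projection has moment $Y_t-\theta$, where $Y_t=W_ty_t$. Draw independent standard normal sequences $(b_t)$ and $(\eta_t)$ once and hold them fixed. Compare three designs.

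| Design | $Y_t$ | Covariate $z_t$ | Limiting design variance |
|---|---|---|---|
| I | $b_t+\eta_tW_t$ | $b_{t-1}$ | 1 |
| II | $(b_t+\eta_t)W_t$ | $b_{t-1}W_{t-1}$ | 2 |
| III | $b_t+\eta_tW_t$ | $b_t$ | 1 |

In each design the covariate is predetermined, the HAC limit is 2, and the projection-adjusted limit is 1. The adjusted 95 percent interval is asymptotically exact in Design I and has coverage 83 percent in Design II. Averaged over $(b,\eta)$, these two designs generate the same law for $(Y,z,W)$. A researcher who knows only the timing must therefore report 2 in both.

In Design III the value 1 is justified by timing, since $z_t$ cannot contain $W_t$ and $Y_t-z_t$ has unit variance. Yet all three designs have the same long-run covariance matrix. The information that separates a valid reduction from an invalid one lies away from frequency zero.

## 3 Related literature

The closest work is Glinnan (2026), whose framework is used throughout. Bojinov and Shephard (2019) use martingale arguments for design-based inference in time series, and Lin and Ding (2025) establish conservativeness of HAC estimators in time-series experiments. In cross sections, Fogarty (2018) and Abadie et al. (2020) reduce conservative variances with fixed covariates.

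A second literature seeks the best conservative variance. Aronow, Green and Lee (2014) give sharp bounds for completely randomized experiments. Harshaw, Middleton and Sävje (2021) optimize quadratic bounds for general designs. Yap (2026) characterizes conservative quadratic forms under dependence and heterogeneous means, and selects optimal ones. Park and Wager (2026) build conservative estimators from proxies that leave out the data affected by a block of treatments. The least-squares version of Lemma 1 below is in that spirit. To my knowledge, none of these papers determines the sharp bound with covariates whose responses are restricted only by timing.

The mathematical tools are classical. Without covariates, the problem of placing a moving-average spectrum beneath a given one is close to the decompositions of Hillmer and Tiao (1982) and Georgiou (2006). Plagborg-Møller and Wolf (2022) use positivity of a residual spectrum to obtain sharp bounds on variance decompositions. The martingale decomposition goes back to Gordin (1969). The duality and factorization arguments are of the kind used by Rogosinski and Shapiro (1953) and Nehari (1957). The contribution here is the solution of the adjustment problem with moving covariates, including its lower bounds and thresholds.

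## 4 Setup and main results

### 4.1 Estimand and assumptions

Expectations $\mathbb E_T$ and probabilities $\mathbb P_T$ condition on the historical environment, so only the shocks are random. Let $\mathcal F_t=\sigma(W_u:u\le t)$. Under Glinnan's Theorem 1, a GMM estimator of a smooth scalar finite-history estimand $\tau_T$ satisfies
$$
\sqrt T(\hat\tau-\tau_T)=T^{-1/2}\sum_{t=1}^T(s_t-\mu_t)+o_p(1),\qquad \mu_t=\mathbb E_Ts_t .
$$
The score $s_t$ is a fixed linear combination of the moments at the estimand. The design variance is $v_T=\operatorname{Var}_T(T^{-1/2}\sum_ts_t)$.

Stack the score and $m$ covariates into a square-integrable vector $X_t=(s_t,z_t^\top)^\top$, with coordinates numbered $0,\dots,m$. Set $X_t=0$ outside $1\le t\le T$. Dependence on $T$ is suppressed.

**Assumption 1.** For known integers $h,q\ge0$, the score $s_t$ is $\mathcal F_{t+h}$-measurable and $\mathbb E_T[s_t\mid\mathcal F_{t-q-1}]=\mu_t$. Each covariate is declared either *fixed*, meaning nonrandom under the design, or *moving*, meaning only that its date-$t$ value is $\mathcal F_{t-1}$-measurable.

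A horizon-$h$ local projection under Glinnan's fixed-state convention has $q=0$. This covers both of his main Monte Carlo designs, although their outcomes have infinite memory. The finite-window conditions of his Corollary 1 also imply Assumption 1 for suitable $h$ and $q$. No limit is placed on the lag at which moving covariates respond.

Write $\int$ for the average over $\omega\in[-\pi,\pi]$ and $a^*$ for conjugate transpose. Define
$$
\widehat\Gamma(\ell)=\frac1T\sum_tX_{t+\ell}X_t^\top,\qquad 
\Gamma_T(\ell)=\mathbb E_T\widehat\Gamma(\ell),\qquad 
F_T(\omega)=\sum_\ell\Gamma_T(\ell)e^{-i\ell\omega}.
$$
Call $F(\omega)=\sum_\ell\Gamma(\ell)e^{-i\ell\omega}$ a *regular spectrum* if its coefficients are real and absolutely summable and $F(\omega)$ is Hermitian positive definite for every $\omega$.

**Assumption 2.** For each $\ell$, $\Gamma_T(\ell)\to\Gamma(\ell)$, where the limits define a regular spectrum $F$.

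These second moments include the mean path, so the HAC limit is $F_{ss}(0)$. Let $\widehat X_t$ be the feasible version of $X_t$, with estimated parameters and centering constants.

**Assumption 3.** $\sup_\ell\mathbb E_T\|\widehat\Gamma(\ell)-\Gamma_T(\ell)\|^2=O(T^{-1})$, $\operatorname{tr}\Gamma_T(0)=O(1)$, and $T^{-1}\sum_t\|\widehat X_t-X_t\|^2=O_p(T^{-1})$.

The first clause is the usual weak-dependence condition on lag products. The last holds for Lipschitz moments when the parameters, Jacobian, weights and centering constants are estimated at the root-$T$ rate.

### 4.2 The sharp bound

Give each coordinate a *response set*: $J_0=\{-h,\dots,q\}$ for the score, $J_k=\{1,2,\dots\}$ for a moving covariate, and $J_k=\emptyset$ for a fixed one. Identify a sequence $(a_j)$ in $\mathbb R^{1+m}$ with $a(\omega)=\sum_ja_je^{-ij\omega}$.

Let $\mathcal A$ be the set of finitely supported sequences satisfying
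$$
a_{j,0}=1\ \text{ for } j\in J_0,\qquad a_{j,k}=0\ \text{ for } j\in J_k,\ k\ge1 .
$$
The residuals in the introduction are $r_t=\sum_ja_j^\top X_{t+j}$ with $a\in\mathcal A$.

**Lemma 1.** Under Assumption 1, for every $T$ and every $a\in\mathcal A$,
$$
v_T\le\Big(\int\sqrt{a^*F_Ta}\Big)^2\le\frac1T\sum_{t\in\mathbb Z}\mathbb E_Tr_t^2 .
$$

The right side shows that least squares on the permitted regressors already gives a conservative variance. The middle term leads to the sharp one. Define
$$
V^\star(F)=\Big(\inf_{a\in\mathcal A}\int\sqrt{a^*Fa}\Big)^2 .
$$
Let $\mathcal R$ be the set of bounded measurable functions $\psi$ with real Fourier coefficients such that $\psi_{j,k}=0$ for $j\notin J_k$. The score coordinate $\psi^s$ of such a function is a trigonometric polynomial.

The lower bounds need only the simplest GMM model. A *location design* has independent random signs as shocks, data $(Y_t,z_t)$, and moment $Y_t-\theta$. Thus $\tau_T=T^{-1}\sum_t\mathbb E_TY_t$ and $\hat\tau=\bar Y$. Here $X_t$ is the data vector minus its average design mean, and $\widehat X_t$ is the data vector minus its sample mean.

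Let $\mathcal D(F)$ be the class of location designs that satisfy Assumptions 1–3 with spectrum $F$, in which $v_T$ has a positive limit and
$$
\sqrt{T/v_T}\,(\hat\tau-\tau_T)\Rightarrow\mathcal N(0,1). \tag{2}
$$

**Theorem 1.** Let $F$ be a regular spectrum.

(i) Every design satisfying Assumptions 1 and 2 with spectrum $F$ has $\limsup_Tv_T\le V^\star(F)$.

(ii) The bound has the dual form
$$
V^\star(F)=\max\{\psi^s(0)^2:\ \psi\in\mathcal R,\ \psi\psi^*\preceq F\text{ almost everywhere}\}. \tag{3}
$$

(iii) For every $v\in(0,V^\star(F))$, the class $\mathcal D(F)$ contains a design with uniformly bounded data and $v_T\to v$.

In (3), $\psi$ is a candidate response of the score and covariates to the shock. It must respect the timing, and the remainder $F-\psi\psi^*$ must be a possible spectrum for the fixed environment.

### 4.3 A lower bound for arbitrary procedures

A procedure might use higher moments, or the observed shocks, to go below $V^\star$. The next result rules this out at Gaussian laws.

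Let $P_F$ be the law under which $(Y_t,z_t)$ is centered stationary Gaussian with spectrum $F$ and independent of the shocks. A confidence set is *equivariant* if adding constants to $Y$ and $z$ shifts it by the constant added to $Y$. Write $\Phi$ for the standard normal distribution function and $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 2.** Let $F$ be regular. The statistics below may be arbitrary measurable functions of the data and the shocks.

(i) Suppose $\mathbb P_T(\widetilde V_T\ge v_T-\delta)\to1$ for every $\delta>0$ and every design in $\mathcal D(F)$. Then $P_F(\widetilde V_T\ge V^\star(F)-\delta)\to1$ for every $\delta>0$.

(ii) Suppose $C_T$ is equivariant and $\liminf_T\mathbb P_T(\tau_T\in C_T)\ge1-\alpha$ for every design in $\mathcal D(F)$. Then its Lebesgue measure satisfies
$$
\liminf_T\sqrt T\,E_{P_F}|C_T|\ge2c_\alpha\sqrt{V^\star(F)} .
$$

The proof represents $P_F$ as a mixture of designs with variance near $V^\star$. The same construction with $\psi\equiv(c,0,\dots,0)^\top$ and $c$ small represents it as a mixture of designs in which no covariate moves. The cost is therefore paid even when Glinnan's orthogonality condition happens to be true.

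## 5 Calculating standard errors

Let $\widehat I(\omega)=d(\omega)d(\omega)^*$, where $d(\omega)=T^{-1/2}\sum_t\widehat X_te^{-it\omega}$. Let $K_L(\omega)=\sum_{|\ell|<L}(1-|\ell|/L)e^{-i\ell\omega}$ be the Fejér kernel. For an integer $L\ge\max(h,q,1)$ and a ridge $\varepsilon_T>0$, set
$$
\hat f_a=K_L*\big\{a^*(\widehat I+\varepsilon_T\mathrm I)a\big\},\qquad 
\widehat V=\Big(\inf_{a\in\mathcal A_L}\int\hat f_a^{1/2}\Big)^2, \tag{4}
$$
where $\mathcal A_L$ contains the filters in $\mathcal A$ supported on $|j|\le L$.

Apart from the ridge, $\hat f_a(\omega)$ is the Bartlett HAC formula for the residual, evaluated at frequency $\omega$. Each $\hat f_a(\omega)^{1/2}$ is a norm in $a$, so the minimization is convex.

**Theorem 3.** Suppose Assumptions 1 and 3 hold and $\varepsilon_T\sqrt T/L\to\infty$.

(i) $\mathbb P_T(\widehat V\ge v_T)\to1$. If (2) also holds, the interval $\hat\tau\pm c_\alpha(\widehat V/T)^{1/2}$ has asymptotic design coverage at least $1-\alpha$.

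(ii) If Assumption 2 holds, $L\to\infty$ and $\varepsilon_T\to0$, then $\widehat V\le V^\star(F)+o_p(1)$.

With the tuning in (ii), $\widehat V\to V^\star(F)$ in $P_F$-probability, and the interval attains equality in Theorem 2(ii).

Part (i) does not use Assumption 2. It allows bounded breaks, trends and seasonal patterns in the mean path, and it allows $L$ to stay fixed.

## 6 The gain from regression adjustment

### 6.1 The long-run projection

Glinnan's projection-adjusted variance has limit
$$
V_{\rm RA}=F_{ss}(0)-F_{sz}(0)F_{zz}(0)^{-1}F_{zs}(0).
$$

**Corollary 1.** For regular $F$, the infimum over $\mathcal D(F)$ of the limiting coverage of $\hat\tau\pm c_\alpha(V_{\rm RA}/T)^{1/2}$ is
$$
2\Phi\big(c_\alpha\sqrt{V_{\rm RA}/V^\star(F)}\big)-1.
$$

Thus timing and second moments justify the long-run projection exactly when $V_{\rm RA}\ge V^\star$. Unlike the orthogonality condition, this is a condition on observable series. Whenever it holds, (4) is asymptotically at least as tight.

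Let $V_{\rm fix}$ be $V_{\rm RA}$ computed from the fixed covariates only. It equals the HAC limit if there are none.

**Proposition 1.** For regular $F$ and fixed $h$, $V^\star(F)$ increases to $V_{\rm fix}$ as $q\to\infty$.

Among second-moment procedures required to be valid for every $q$, Glinnan's adjustment is therefore optimal for fixed covariates, and moving covariates add nothing. If a 32 percent reduction in the standard error comes entirely from moving covariates, the worst-case coverage over all $q$ of the nominal 95 percent interval is about 82 percent.

When memory is unrestricted and no covariate is known to be fixed, the obstruction extends well beyond Gaussian laws.

**Proposition 2.** Let $(W_t,U_t)$ be i.i.d., where $W_t$ is real with a continuous distribution function and $U_t$ is an independent uniform variable on $[0,1)$. Let $Y_t$ and $z_t$ be time-invariant functions of the pairs dated at most $t+h$ and at most $t-1$, respectively. Suppose $Y_0$ has finite variance and $\sum_j\delta_j<\infty$, where $\delta_j$ is the $L^2$ change in $Y_0$ when the date-$j$ pair is redrawn. Let $V_H$ be the long-run variance of $Y$.

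For every $\delta>0$ there is a random environment, independent of the shocks, that generates exactly the same data, keeps $z_t$ predetermined, and has $\lim_TE\,v_T\ge V_H-\delta$. The expectation is over environments.

### 6.2 Impact responses

For $h=q=0$ the bound has a forecasting interpretation. Let $(\mathsf s_t,\mathsf z_t)$ be a centered stationary process with spectrum $F$. Let $\mathcal H$ be the closed linear span of the scores before date 0, the moving covariates through date 0, and the fixed covariates at all dates. Let $\Sigma_n$ be the covariance matrix of the errors from projecting $(\mathsf s_0,\dots,\mathsf s_n)$ on $\mathcal H$.

**Proposition 3.** If $F$ is regular and $h=q=0$, then $V^\star(F)=\lim_n\lambda_{\min}(\Sigma_n)$.

**Corollary 2.** In Proposition 3, suppose all covariates are moving and
$$
\mathsf s_t=\mathsf m_t+\mathsf e_t,\qquad \mathsf m_t=\rho\,\mathsf m_{t-1}+\epsilon_t,\qquad 0<\rho<1,
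$$
where $\mathsf e$ and $\epsilon$ are mutually uncorrelated white noises. Suppose $\mathsf z_t$ is uncorrelated with $\mathsf e_u$ for $u\ge t$ and with $\epsilon_u$ for $u>t$. Let $\sigma_e^2$ and $\sigma_\mu^2>0$ be the variances of $\mathsf e_t$ and $\mathsf m_t$, and let $R^2$ be the share of the variance of $\mathsf m_0$ explained by $\mathcal H$. Then
$$
V^\star=\sigma_e^2+\sigma_\mu^2\times
\begin{cases}
\dfrac{1-\rho}{1+\rho}, & R^2\le\rho,\\[2ex]
\dfrac{(1-R^2)(R^2-\rho^2)}{R^2(1-\rho^2)}, & R^2>\rho .
\end{cases}
$$
The first line is the bound without covariates, and the second is strictly smaller.

Glinnan's Design A at impact has $\rho=0.9$ and unit variances, so its growing-bandwidth HAC limit is 20. The sharp bound is $20/19$ for every $R^2\le0.9$. That reduction comes from the score's own autocovariances and the known window. Moving covariates contribute only as $R^2$ rises from $0.9$ to 1, where the bound reaches the design variance 1.

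### 6.3 Weak covariates

A threshold exists at every horizon. Partition $F$ and scale its cross-spectrum:
$$
F^\lambda=\begin{pmatrix}f&\lambda\chi^*\\ \lambda\chi&F_{zz}\end{pmatrix},\qquad 0\le\lambda\le1,\qquad F^1=F .
$$
This is the spectrum obtained by replacing $\mathsf z$ with $\lambda\mathsf z+(1-\lambda^2)^{1/2}\mathsf z'$ for an independent copy $\mathsf z'$. Write $V^\star(f)$ for the bound without covariates.

**Theorem 4.** Let $F$ be regular.

(i) Suppose all covariates are moving, the coefficients of $F$ decay geometrically, and $f$ is not a trigonometric polynomial of degree at most $h+q$. Then there is $\lambda_0>0$ such that $V^\star(F^\lambda)=V^\star(f)$ for all $\lambda\le\lambda_0$.

(ii) Suppose all covariates are fixed and $\chi$ vanishes nowhere. Then $V^\star(F^\lambda)<V^\star(f)$ for every $\lambda>0$.

The restriction on $f$ in (i) cannot simply be dropped. For the spectrum of Design III, $f\equiv2$, and the residual $s_t-\lambda z_t$ gives $V^\star(F^\lambda)\le2-\lambda^2$.

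## 7 Conclusion

Lagged covariates can tighten design-based standard errors without an orthogonality assumption, provided the score responds to shocks within a known window. Formula (1) gives the largest reduction that second moments support, and (4) attains it. When the window is unrestricted, second moments support no reduction from moving covariates.

For a finite window, optimality against arbitrary procedures is established only at Gaussian laws. Higher moments may carry further information elsewhere. The finite-sample choice of $L$ and $\varepsilon_T$ is not studied here.

## Appendix A: Proofs

### A.1 Preliminary results

**Proof of Lemma 1.** Let $\Pi_t=\mathbb E_T[\cdot\mid\mathcal F_t]-\mathbb E_T[\cdot\mid\mathcal F_{t-1}]$. These are mutually orthogonal projections in $L^2$. Assumption 1 gives $\Pi_tX_{t+j,k}=0$ for $j\notin J_k$, and $s_t-\mu_t=\sum_{u=t-q}^{t+h}\Pi_us_t$.

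Put $D_t=\sum_{j\in J_0}\Pi_ts_{t+j}$. Only finitely many $D_t$ are nonzero, they are orthogonal, and $\sum_tD_t=\sum_t(s_t-\mu_t)$. Hence $v_T=T^{-1}\sum_t\mathbb E_TD_t^2$. For $a\in\mathcal A$ we have $\Pi_tr_t=D_t$, so $\mathbb E_T[r_tD_t]=\mathbb E_TD_t^2$.

Let $d_r(\omega)=T^{-1/2}\sum_tr_te^{-it\omega}$ and define $d_D$ likewise. Then $\mathbb E_T|d_r|^2=a^*F_Ta$. By orthogonality, $\mathbb E_T|d_D|^2=v_T$ at every frequency. Parseval's identity, followed by Cauchy–Schwarz at each frequency, gives
$$
v_T=\frac1T\sum_t\mathbb E_T[r_tD_t]=\int\mathbb E_T[d_r\overline{d_D}]\le\sqrt{v_T}\int\sqrt{a^*F_Ta}.
$$
This is the first inequality. The second follows from Jensen's inequality and Parseval's identity. ∎

**Lemma 2.** Let $g$ be continuous, periodic and nonnegative. Suppose $g_T\ge0$ and each Fourier coefficient of $g_T$ converges in probability to that of $g$. Then $\int\sqrt{g_T}\le\int\sqrt g+o_p(1)$.

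**Proof.** For a strictly positive trigonometric polynomial $w$,
$$
2\int\sqrt{g_T}\le\int(wg_T+1/w)\to_p\int(wg+1/w).
$$
Let $w$ approach $(g+\delta)^{-1/2}$ uniformly, and then let $\delta\downarrow0$. ∎

**Lemma 3.** Let $F$ be regular. Let $\psi\in\mathcal R$ be a trigonometric polynomial with $F-\psi\psi^*\succ0$ everywhere and $\psi^s(0)^2=v>0$. Then $\mathcal D(F)$ contains a design with bounded data and $v_T\to v$. Moreover, $P_F$ is a mixture of designs in $\mathcal D(F)$ with $v_T\to v$.

**Proof.** Let $H=(F-\psi\psi^*)^{1/2}$. Consider the Banach algebra of matrix functions with absolutely summable coefficients. By Wiener's lemma, the spectrum of $F-\psi\psi^*$ in this algebra is the union of its pointwise eigenvalues, a compact subset of $(0,\infty)$. The holomorphic functional calculus therefore gives $\sum_j\|H_j\|<\infty$. The $H_j$ are real because $H(-\omega)=\overline{H(\omega)}$.

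Draw an environment $(b_t,\eta_t)_{t\in\mathbb Z}$ in $\mathbb R\times\mathbb R^{1+m}$ with independent coordinates, either all random signs or all standard normal. Define
$$
\widetilde X_t=(Y_t,z_t^\top)^\top=\sum_jH_j\eta_{t-j}+\sum_j\psi_j\,b_{t-j}W_{t-j}. \tag{5}
$$
The support of $\psi$ gives Assumption 1. The following properties hold for almost every environment.

*Assumption 2.* Unconditionally, $\xi_t=b_tW_t$ is unit-variance white noise independent of $\eta$. Thus $\widetilde X$ has spectrum $HH^*+\psi\psi^*=F$. The ergodic theorem for the i.i.d. environment gives $T^{-1}\sum_t\mathbb E_T[\widetilde X_{t+\ell}\widetilde X_t^\top]\to\Gamma(\ell)$ and $T^{-1}\sum_t\mathbb E_T\widetilde X_t\to0$.

*Assumption 3.* Each product $X_{t+\ell}X_t^\top$ shares a shock with a bounded number of other products at the same lag, uniformly in $\ell$. The variance of each entry of their sum is therefore at most $C\sum_t\mathbb E_T\|X_t\|^4$. This is $O(T)$ by the ergodic theorem. The same argument shows that the sample mean has design variance $O(T^{-1})$, which gives the clause on $\widehat X_t$.

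*Variance and normality.* We have
$$
\sqrt T(\hat\tau-\tau_T)=T^{-1/2}\sum_ub_uW_u\sum_{t=1}^T\psi_{t-u,0}.
$$
The inner sum is bounded. Except for a bounded number of dates near 1 and $T$, it equals $\psi^s(0)$ inside the sample and zero outside. Since $T^{-1}\sum_{u=1}^Tb_u^2\to1$ and $\max_{|u|\le2T}b_u^2=o(T)$, we get $v_T\to v$. Lindeberg's theorem gives (2).

With random signs, (5) is uniformly bounded. In the normal case, $\xi$ is i.i.d. standard normal and $(\xi,\eta)$ is independent of $W$. The unconditional law of the data and shocks is then $P_F$. ∎

### A.2 Main results

**Proof of Theorem 1.** Part (i) follows from Lemma 1 and Lemma 2, applied to $g_T=a^*F_Ta$ for each fixed $a\in\mathcal A$.

For (ii), consider the real Banach space of integrable functions $a:[-\pi,\pi]\to\mathbb C^{1+m}$ with $a(-\omega)=\overline{a(\omega)}$, normed by $\int\|F^{1/2}a\|$. By $L^1$–$L^\infty$ duality, its continuous linear functionals are $a\mapsto\int a^*\psi$, where $\psi$ is bounded and has the same symmetry. The norm of this functional is $\operatorname{ess\,sup}\|F^{-1/2}\psi\|$. It is at most one exactly when $\psi\psi^*\preceq F$ almost everywhere.

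Write $\mathcal A=a^0+\mathcal M$. Here $a^0$ has ones at the positions $(j,0)$ with $j\in J_0$ and zeros elsewhere. The subspace $\mathcal M$ is spanned by the unit sequences at positions $(j,k)$ with $j\notin J_k$. The Hahn–Banach theorem gives
$$
\inf_{a\in\mathcal A}\int\|F^{1/2}a\|
=\max\Big\{\int (a^0)^*\psi:\ \psi\psi^*\preceq F,\ \int a^*\psi=0\text{ for all }a\in\mathcal M\Big\}.
$$
Since $\int a^*\psi=\sum_ja_j^\top\psi_j$, the last constraint says that $\psi\in\mathcal R$, and the objective equals $\psi^s(0)$. This proves (3).

For (iii), take a maximizer $\psi$ and let $\psi^{(n)}=K_n*\psi$, a trigonometric polynomial in $\mathcal R$. Jensen's inequality, Fejér's theorem and uniform positive definiteness of $F$ give
$$
\psi^{(n)}\psi^{(n)*}\preceq K_n*F\preceq(1+o(1))F
$$
uniformly in $\omega$. Because $J_0$ is finite, the score coordinate of $\psi^{(n)}(0)$ tends to $\sqrt{V^\star}$. Rescale $\psi^{(n)}$ so that this coordinate equals $\sqrt v$. The squared scale factor tends to $v/V^\star<1$, so Lemma 3 applies for large $n$. ∎

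**Proof of Theorem 2.** Fix $v\in(0,V^\star)$. Use the normal version of (5), with the polynomial just constructed.

For (i), $\mathbb P_T(\widetilde V_T\ge v-\delta)\to1$ for almost every environment. Integrate over environments and let $v\uparrow V^\star$.

For (ii), work under the mixture. Put $e_t=\sum_j\psi_{j,0}\xi_{t-j}$ and
$$
N_T=\sqrt T(\bar Y-\tau_T)=T^{-1/2}\sum_{t=1}^Te_t .
$$
Let $\mathcal G_T$ be generated by the shocks and the demeaned data. The pair $(N_T,\widetilde X)$ is jointly Gaussian and independent of the shocks. Given $\mathcal G_T$, the variable $N_T$ is therefore normal with a nonrandom variance $\sigma_T^2$.

We claim that $\sigma_T^2\to v$. The vectors $\operatorname{Cov}(\widetilde X_t,\sum_{u=1}^Te_u)$, $1\le t\le T$, are bounded. They equal $\psi(0)\psi^s(0)$ except at a bounded number of dates. For vectors $x_t$ with $\sum_tx_t=0$, it follows that
$$
\operatorname{Cov}\Big(N_T,\sum_tx_t^\top\widetilde X_t\Big)^2\le\frac CT\sum_t\|x_t\|^2,
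\qquad
\operatorname{Var}\Big(\sum_tx_t^\top\widetilde X_t\Big)\ge c\sum_t\|x_t\|^2,
$$
where $c=\min_\omega\lambda_{\min}(F(\omega))>0$. The demeaned data thus explain only $O(T^{-1})$ of the variance of $N_T$. Since $\operatorname{Var}N_T\to v$, the claim follows.

By equivariance, the set $\sqrt T(\bar Y-C_T)$ is determined by $\mathcal G_T$. Coverage means that it contains $N_T$. A set of measure $l$ has probability at most $2\Phi(l/2\sigma_T)-1$ under any normal law with variance $\sigma_T^2$. This function is concave in $l\ge0$, so
$$
P(\tau_T\in C_T)\le2\Phi\Big(\frac{\sqrt T\,E_{P_F}|C_T|}{2\sigma_T}\Big)-1 .
$$
By Fatou's lemma over environments, the left side has lower limit at least $1-\alpha$. Rearrange and let $v\uparrow V^\star$. ∎

**Proof of Theorem 3.** Let $\Delta(\omega)$ be the Fourier series of $\widehat I-F_T$ truncated to lags $|\ell|\le3L$. By Cauchy–Schwarz and Assumption 3, replacing $X$ by $\widehat X$ changes the sample autocovariances by $O_p(T^{-1/2})$, uniformly in the lag. Summing this error and the sampling error over the retained lags gives $\sup_\omega\|\Delta(\omega)\|=O_p(L/\sqrt T)$. Hence, with probability tending to one, $\Delta+\varepsilon_T\mathrm I\succeq0$ everywhere.

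For $a\in\mathcal A_L$, the function $\hat f_a$ involves only lags $|\ell|\le3L$. On this event, simultaneously for all such $a$,
$$
\hat f_a=K_L*(a^*F_Ta)+K_L*\{a^*(\Delta+\varepsilon_T\mathrm I)a\}\ge K_L*(a^*F_Ta).
$$
Since $K_L\ge0$ and $\int K_L=1$, Jensen's inequality and Lemma 1 give
$$
\int\hat f_a^{1/2}\ge\int K_L*\sqrt{a^*F_Ta}=\int\sqrt{a^*F_Ta}\ge\sqrt{v_T}.
$$
This proves (i).

For (ii), fix $a\in\mathcal A$. It belongs to $\mathcal A_L$ eventually, and each Fourier coefficient of $\hat f_a$ converges in probability to that of $a^*Fa$. Apply Lemma 2 and choose $a$ nearly optimal.

Finally, $P_F$ is a mixture of designs in $\mathcal D(F)$. Parts (i) and (ii), together with Theorem 2(i), give $\widehat V\to V^\star$ in $P_F$-probability. Using $a^0$ in (4) shows that
$$
\widehat V\le(h+q+1)^2\Big(T^{-1}\sum_t\hat s_t^2+\varepsilon_T\Big),
$$
which has bounded expectation. Thus $\widehat V^{1/2}$ is uniformly integrable, and its expectation tends to $\sqrt{V^\star}$. The interval is equivariant because $\widehat V$ uses demeaned data. ∎

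### A.3 Regression-adjustment proofs

**Proof of Corollary 1.** By (2), a design with $v_T\to v$ has limiting coverage $2\Phi(c_\alpha\sqrt{V_{\rm RA}/v})-1$. By Theorem 1, the supremum of the possible $v$ is $V^\star$. ∎

**Proof of Proposition 1.** Monotonicity in $q$ follows from (3). Let $x$ minimize $x^\top F(0)x$ subject to $x_0=1$ and $x_k=0$ for moving $k$. The minimum is $V_{\rm fix}$. Any $\psi$ feasible in (3) has $x^\top\psi=\psi^s$. Hence $|\psi^s|^2\le x^\top Fx$ almost everywhere, and at zero by continuity. Thus $V^\star\le V_{\rm fix}$.

Conversely, let $u=F(0)x/\sqrt{V_{\rm fix}}$. The first-order conditions give $u_k=0$ for fixed $k$ and $u_0=\sqrt{V_{\rm fix}}$. Cauchy–Schwarz gives $uu^\top\preceq F(0)$. For $0<\theta<1$, set
$$
\psi(\omega)=\theta\,u\,\frac1q\sum_{j=1}^qe^{-ij\omega}\in\mathcal R .
$$
On a neighborhood of zero that does not depend on $q$, we have $\psi\psi^*\preceq\theta^2F(0)\preceq F(\omega)$. Outside it, $\psi\to0$ uniformly as $q\to\infty$. So $\psi$ is feasible for large $q$, and $V^\star\ge\theta^2V_{\rm fix}$. Let $\theta\uparrow1$. ∎

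**Proof of Proposition 2.** Let $G$ be the distribution function of $W_t$. For an integer $n$, take as the environment $U_t^n=U_t-nG(W_t)\bmod1$. This sequence is i.i.d. uniform and independent of $W$. Since $U_t$ is a function of $(U_t^n,W_t)$, the data and their timing are unchanged.

With $\mu_t^n=E[Y_t\mid U^n]$, the law of total variance gives
$$
\lim_TE\,v_T=V_H-\sum_\ell\operatorname{Cov}(\mu_0^n,\mu_\ell^n).
$$
By Jensen's inequality, redrawing $U_j^n$ changes $\mu_0^n$ by at most $\delta_j$ in $L^2$. Its date-$j$ martingale increment therefore has norm at most $\delta_j$, as in Wu (2005). Orthogonality of increments gives $|\operatorname{Cov}(\mu_0^n,\mu_\ell^n)|\le\sum_j\delta_j\delta_{j+\ell}$. This bound is summable in $\ell$ and does not depend on $n$. By dominated convergence, it suffices to show that $\operatorname{Var}\mu_0^n\to0$.

Consider the functions $\exp\{2\pi i\sum_j(k_jU_j+l_jG(W_j))\}$, indexed by finitely supported integer sequences $k$ and $l$. They form an orthonormal basis of $L^2$. The conditional expectation of such a function given $U^n$ is zero unless $nk_j+l_j=0$ for every $j$. For each nonconstant basis function, it is therefore zero for large $n$. Conditional expectation is a contraction, so $\mu_0^n\to EY_0$ in $L^2$. ∎

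**Proof of Proposition 3.** The limit exists because $\Sigma_n$ is a principal submatrix of $\Sigma_{n+1}$.

Take a maximizer in (3), so that $\psi^s\equiv c$ with $c^2=V^\star$. Let $a$ be the filter representing $\sum_{j=0}^nx_j\mathsf s_j$ plus a finite combination of the generators of $\mathcal H$. For $0\le j\le n$, the support conditions show that the coefficient of $e^{ij\omega}$ in $a^*\psi$ is $cx_j$. Hence
$$
\int a^*Fa\ge\int|a^*\psi|^2\ge c^2\|x\|^2,
$$
and so $\lambda_{\min}(\Sigma_n)\ge V^\star$.

Conversely, take $a\in\mathcal A$ supported on $|j|\le n$, with stationary residual $\mathsf r_t$ and spectrum $f_r=a^*Fa$. Let $w$ be an even, strictly positive trigonometric polynomial. By the Fejér–Riesz theorem, $w=|p(e^{-i\omega})|^2$ for a real polynomial $p$ with no zeros in the closed unit disc.

Write $1/p(\zeta)=\sum_{l\ge0}\beta_l\zeta^l$ and put $\mathsf u=\sum_l\beta_l\mathsf r_{-l}$. Then $\operatorname{Var}\mathsf u=\int f_r/w$. Moreover, $\mathsf u$ equals $\sum_{j=0}^nx_j\mathsf s_j$ plus an element of $\mathcal H$, where $x_j=\sum_l\beta_la_{j+l,0}$. Since $\sum_{j\ge0}p_jx_j=a_{0,0}=1$, Cauchy–Schwarz gives $\|x\|^2\ge1/\int w$. Therefore
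$$
\lambda_{\min}(\Sigma_n)\le\frac{\operatorname{Var}\mathsf u}{\|x\|^2}\le\int\frac{f_r}{w}\cdot\int w .
$$
Let $w$ approach $(f_r+\delta)^{1/2}$ uniformly, let $\delta\downarrow0$, and take the infimum over $a$. ∎

**Proof of Corollary 2.** The variables $\mathsf e_j$ for $j\ge0$ and $\epsilon_j$ for $j\ge1$ are orthogonal to $\mathcal H$. Thus $\Sigma_n=\sigma_e^2\mathrm I+\sigma_\mu^2C_n$. Here $C_n$ is the covariance matrix of an AR(1) with initial variance $1-R^2$ and innovation variance $1-\rho^2$. If $R^2=1$, then $C_n$ is singular and the formula follows.

Otherwise, put $\gamma=(R^2-\rho^2)/(1-R^2)$, so that
$$
(1-\rho^2)\,x^\top C_n^{-1}x=(1+\gamma)x_0^2+\sum_{j=1}^n(x_j-\rho x_{j-1})^2 .
$$
Note that $\gamma\le\rho$ exactly when $R^2\le\rho$. Set $\theta=1$ in that case and $\theta=\rho/\gamma$ otherwise. Using $-2x_jx_{j-1}\le\theta x_{j-1}^2+x_j^2/\theta$ and $\gamma\le\rho/\theta$, the right side is at most $M\|x\|^2$, where
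$$
M=1+\rho^2+\rho\theta+\rho/\theta .
$$
For $x_j=(-\theta)^j$, its ratio to $\|x\|^2$ tends to $M$. Hence $\lambda_{\min}(C_n)\to(1-\rho^2)/M$.

If $\theta=1$, then $M=(1+\rho)^2$. Otherwise $M=(1+\gamma)(1+\rho^2/\gamma)>(1+\rho)^2$. Substitution gives the two lines. Without covariates, (3) equals $\min_\omega F_{ss}(\omega)$, which is the first line. ∎

**Proof of Theorem 4.** Adding covariates enlarges $\mathcal A$, so $V^\star(F^\lambda)\le V^\star(f)$.

For (i), let $c(\omega)$ maximize (3) without covariates, and put $g=f-|c|^2\ge0$. The function $g$ is even and real-analytic. It is not identically zero, because $|c|^2$ has degree at most $h+q$. It therefore has finitely many zeros $\omega_l$, of finite even orders $2n_l$. At each of them, $|c(\omega_l)|^2=f(\omega_l)>0$.

In the variable $\zeta=e^{-i\omega}$, the function $\chi/\bar c$ extends holomorphically near each $\zeta_l=e^{-i\omega_l}$. By Hermite interpolation, there is a vector polynomial $d(\zeta)$ that vanishes at $\zeta=0$ and matches $\chi/\bar c$ and its first $n_l-1$ derivatives at each $\zeta_l$. The interpolation data are invariant under complex conjugation, so $d$ can be chosen with real coefficients.

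Then $y=\chi-d\bar c$ vanishes to order at least $n_l$ at $\omega_l$. By compactness, $\|y\|^2\le Cg$ on the whole circle. The function $\psi=(c,\lambda d^\top)^\top$ belongs to $\mathcal R$, and
$$
F^\lambda-\psi\psi^*=\begin{pmatrix}g&\lambda y^*\\ \lambda y&F_{zz}-\lambda^2dd^*\end{pmatrix}.
$$
Where $g>0$, the Schur complement is at least $F_{zz}-\lambda^2(\sup\|d\|^2+C)\mathrm I$. This is positive semidefinite for all small $\lambda$. Thus $\psi$ is feasible in (3), and $V^\star(F^\lambda)\ge c(0)^2=V^\star(f)$.

For (ii), the covariate coordinates of any $\psi\in\mathcal R$ vanish. Feasibility then means
$$
|\psi^s|^2\le f-\lambda^2\chi^*F_{zz}^{-1}\chi .
$$
By compactness, the right side is at most $(1-\kappa\lambda^2)f$ for some $\kappa\in(0,1)$. Homogeneity of (3) gives $V^\star(F^\lambda)\le(1-\kappa\lambda^2)V^\star(f)$. Since $V^\star(f)\ge\min f>0$, the inequality in (ii) is strict. ∎
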